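# Worst-Case Thresholds and Rates for the Finite-Horizon Approximation of Infinite-Horizon Regularized Mean-Field Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well finite-horizon mean-field equilibria (MFE) approximate infinite-horizon MFE. The setting is that of discrete-time discounted mean-field games (MFGs) with finite state and action spaces, Lipschitz data, and a $\rho$-strongly convex regularizer. From the Lipschitz coefficients, $\rho$, and the discount factor $\beta$, we compute a number $\kappa$. If $\kappa\le1$, the MFE is unique for every initial state-measure and every horizon $T\le\infty$. The error at time $t$ is then at most a constant times $\lambda_+^{-(T-t)}$, for an explicit $\lambda_+\ge\beta^{-1/2}$. The condition $\kappa\le1$ is weaker than the finite-horizon contraction condition of Aydın, Başar and Saldi, so the additional assumption in their error bound can be dropped.

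When $\rho$ is at most one third of the Lipschitz coefficient of the cost in the state, both the threshold and the exponent are optimal over the class of all such games and regularizers. In that range, $\kappa>1$ allows multiple equilibria, and it allows infinite-horizon equilibria that finite-horizon equilibria do not approach. It also allows arbitrarily slow convergence when the equilibria from the given initial state-measure are unique. Under the original Lipschitz assumption, with transition coefficient $K_1$, we determine the critical $\rho$ exactly if $\beta K_1^2\le1/25$ or $K_1\ge2$, and within a factor of two in all cases.

## 1 Introduction

This paper concerns the error made when an infinite-horizon discounted MFG is truncated at a finite horizon $T$. For a Markov decision process, discounting alone controls this error. In a game, truncation changes the late policies, these change the population, and players who anticipate the change revise their early policies. The error can therefore travel back to the start of the game.

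Aydın, Başar and Saldi [5] proved that accumulation points of finite-horizon MFE are infinite-horizon MFE. They also obtained a rate for regularized finite games whose cost and transition kernel have Lipschitz coefficients $L_1$ and $K_1$. For $\beta K_1<2$, put

$$
\bar L_1=\frac{L_1}{1-\beta K_1/2},\qquad \bar K=\frac{3K_1}2+\frac{K_1\bar L_1}{2\rho(1-\beta)},\qquad \hat K=\bar K+\frac{K_1\bar L_1}{\rho}.
$$

By [5, Theorem 2 and Corollary 2], all finite-horizon games are contractive if

$$
\beta\Big(\sqrt{\hat K}+\sqrt{\hat K-\bar K}\Big)^2<1. \tag{1}
$$

By [5, Theorem 5], the infinite-horizon MFE is unique and the error at a fixed time is $O(\beta^{\epsilon T})$ if, in addition,

$$
\frac{\sqrt{\hat K}}{\sqrt{\hat K}+\sqrt{\hat K-\bar K}}>\beta^{1-\epsilon}\quad\text{for some }\epsilon\in(0,1). \tag{2}
$$

These conditions come from a matrix that majorizes the errors. The spectral analysis of that matrix in [5] is asymptotically exact, but it does not say whether any game behaves like the matrix. This leaves the following question.

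> **Q)** For which Lipschitz coefficients is there a guaranteed rate of approximation, and what is the best such rate?

We give a sufficient condition and a rate for all values of the coefficients. For $\rho\le L_1/3$ we prove that neither can be improved over the class of games and regularizers considered in [5].

To illustrate, take $L_1=1$, $K_1=0.1$ and $\beta=0.9$. Condition (1) needs $\rho$ above approximately $1.38$, and (2) needs $\rho$ above approximately $52.4$. The true threshold is approximately $0.05$.

### 1.1 Literature Review

#### 1.1.1 Contraction conditions for regularized MFGs

The model is that of [13], and its regularized version is due to [2]. Separate Lipschitz coefficients for the state, the action and the population appear in [15].

Two recent works use estimates related to ours. The paper [6] improves contraction conditions by a device of Dobrushin, in a study of terminal value problems. The paper [1] uses span-seminorm contractions for average-reward games. The span seminorm and Dobrushin's coefficient [9] are classical, and we claim no novelty for them. Our contribution is to find the constants that actual games attain, and to construct those games.

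#### 1.1.2 Finite-horizon approximation

The closest works are [5] and its multi-population extension [4]. For one population, [4, Corollary 1] expresses (1) through the minimum of

$$
\Phi(z)=\frac{\hat K}{z}+\frac{\beta(\hat K-\bar K)}{1-\beta z}. \tag{3}
$$

Its Theorem 6 uses weights derived from this function to relax (2). As noted in [14, Section 1.2.3], both works require more than finite-horizon contraction to obtain a rate.

In continuous time, [14] shows that no further condition is needed for entropy-regularized games with a large discount rate. We take the use of exponential weights from [4, 14]. Rates under monotonicity, also in continuous time, are obtained in [8].

#### 1.1.3 Negative results

Rewarding players for following the crowd is a standard source of non-uniqueness; see [7]. Infinite-horizon equilibria that are not limits of exact finite-horizon equilibria are familiar in dynamic games; see [10]. Our examples produce these effects under prescribed Lipschitz coefficients. They also use the cost shaping of [12].

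### 1.2 Contributions

1. In Section 3, we prove uniqueness for all horizons and an explicit error bound under the single condition $\kappa\le1$ (Theorem 1). The fixed-point iteration contracts for all $T\le\infty$ when $\kappa<1$. Under a stronger condition, we also bound the distance to the stationary MFE. In particular, (1) alone gives the error bound $\frac14\beta^{(T-t)/2}$ (Corollary 1).

2. In Section 4, we prove lower bounds using games with five states and three actions (Theorem 2). They match Theorem 1 under Assumption 2 below, which in the setting of [5] means $\rho\le L_1/3$ or $K_1\ge2$. In that range there is a dichotomy. Either every game in the class converges at least as fast as $\beta^{T/2}$, or the class contains games that converge arbitrarily slowly.

3. For the class of [5], we locate the critical $\rho$ exactly when $\beta K_1^2\le1/25$ or $K_1\ge2$, and within a factor of two otherwise (Corollary 2).

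Optimality always refers to the whole class, regularizer included. We do not claim it for one fixed regularizer, such as the entropy.

## 2 Preliminaries

The state space $X$ and the action space $A$ are finite. We write $e_x$ for the unit mass at $x$, $\|\cdot\|=\frac12\|\cdot\|_1$ for the total variation norm, and $\operatorname{sp}f=\max f-\min f$. For probability vectors $\mu,\mu'$,

$$
|\langle f,\mu-\mu'\rangle|\le\operatorname{sp}(f)\,\|\mu-\mu'\|.
$$

### 2.1 Regularized MFGs

Fix $\beta\in(0,1)$, $\rho,L_X,L_M>0$, $K_X,K_A\in(0,1]$ and $K_M\ge0$.

**Assumption 1.** The cost $c$, the kernel $p$ and the regularizer $\Omega$ satisfy the following for all arguments.

(a) $|c(x,a,\mu)-c(x',a,\mu')|\le L_X1_{\{x\ne x'\}}+L_M\|\mu-\mu'\|$.

(b) $\|p(\cdot|x,a,\mu)-p(\cdot|x',a',\mu')\|\le K_X1_{\{x\ne x'\}}+K_A1_{\{a\ne a'\}}+K_M\|\mu-\mu'\|$.

(c) $\Omega:\mathcal P(A)\to\mathbb R$ is continuous and $\rho$-strongly convex in the usual sense, as in [4]. That is, for $\vartheta\in[0,1]$,

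$$
\Omega(\vartheta u+(1-\vartheta)u')\le\vartheta\Omega(u)+(1-\vartheta)\Omega(u')-\tfrac\rho2\vartheta(1-\vartheta)\|u-u'\|_1^2 .
$$

The Lipschitz assumption of [5] amounts to (a) and (b) with the *standard coefficients*

$$
L_X=L_1,\quad L_M=2L_1,\quad K_X=\min\{1,K_1/2\},\quad K_A=\min\{1,K_1\},\quad K_M=K_1, \tag{4}
$$

together with the bound $|c(x,a,\mu)-c(x,a',\mu)|\le2L_1$. Our upper bounds do not use this last bound, and all our examples satisfy it.

A player who uses the mixed action $u$ in state $x$ pays $\langle c(x,\cdot,\mu),u\rangle+\Omega(u)$. Costs are discounted by $\beta$. For $h\in\mathbb R^A$, let

$$
S(h)=\min_{u\in\mathcal P(A)}\{\langle h,u\rangle+\Omega(u)\},
$$

and let $\pi(h)$ be the minimizer. For $V\in\mathbb R^X$ and $\mu\in\mathcal P(X)$, define

$$
h_{V,\mu}(x,a)=c(x,a,\mu)+\beta\langle V,p(\cdot|x,a,\mu)\rangle,\qquad \pi_{V,\mu}(\cdot|x)=\pi(h_{V,\mu}(x,\cdot)),
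$$

$$
P_{V,\mu}(\cdot|x)=\sum_a\pi_{V,\mu}(a|x)\,p(\cdot|x,a,\mu).
$$

The backward and forward updates are

$$
H_1(V,\mu)(x)=S(h_{V,\mu}(x,\cdot)),\qquad H_2(V,\mu)=\mu P_{V,\mu}.
$$

### 2.2 Finite-Horizon and Infinite-Horizon Non-Stationary MFE

Fix $T\le\infty$ and $\mu_0$. A flow $\boldsymbol\mu=(\mu_t)_{t=0}^T$ determines value functions through $V_t=H_1(V_{t+1},\mu_t)$. If $T<\infty$, we set $V_T=0$. If $T=\infty$, we take the unique bounded solution. For each $t$, it is the limit of the finite-horizon values, uniformly in the flow.

The operator $\mathbf H_T$ keeps $\mu_0$ and sets

$$
(\mathbf H_T\boldsymbol\mu)_{t+1}=H_2(V_{t+1},\mu_t).
$$

An MFE is a fixed point of $\mathbf H_T$ together with the policies $\pi_t=\pi_{V_{t+1},\mu_t}$. This is the operator of [5], except that we also record $\mu_T$, which affects no other coordinate.

The operator is continuous on a compact convex set in the product topology. An MFE therefore exists by the Schauder–Tychonoff theorem [3].

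### 2.3 Stationary MFE

A stationary MFE is a pair $(V^*,\mu^*)$ with $V^*=H_1(V^*,\mu^*)$ and $\mu^*=H_2(V^*,\mu^*)$. The first equation determines $V^*$ continuously from $\mu^*$, so such a pair exists by Brouwer's theorem. The constant flow $\mu^*$ is then an infinite-horizon MFE.

## 3 Fixed-Point Iteration and Error Bounds

Subsection 3.1 introduces the constants and states the upper bounds. Subsection 3.2 gives the one-step estimates and a comparison principle. Subsection 3.3 completes the proof.

### 3.1 The Threshold and the Rate

Put

$$
\bar L=\frac{L_X}{1-\beta K_X},\qquad \Lambda=L_M+\beta K_M\bar L,\qquad k=\min\{K_A,1-K_X\},\qquad s=\min\Big\{1,\frac{\bar L}{2\rho}\Big\},
$$

$$
\delta=K_X+ks,\qquad \alpha=\delta+K_M+\frac{K_A\Lambda}{2\rho},\qquad \gamma=\frac{K_A^2\Lambda}{2\rho}. \tag{5}
$$

Note that $\delta\le1$. With the triple $(\alpha,\delta,\gamma)$ we associate the strictly convex function

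$$
\phi(z)=\frac\alpha z+\frac{\beta\gamma}{1-\beta\delta z},\qquad 0<z<\frac1{\beta\delta}.
$$

Its minimum and its minimizer are

$$
\kappa=\beta\big(\sqrt{\alpha\delta}+\sqrt\gamma\big)^2,\qquad z_*=\sqrt{\frac{\alpha}{\beta\delta\kappa}} .
$$

If $\kappa\le1$, the roots of $\phi(z)=1$ are

$$
\lambda_\pm=\frac{1+\beta\alpha\delta-\beta\gamma\pm\sqrt{(1+\beta\alpha\delta-\beta\gamma)^2-4\beta\alpha\delta}}{2\beta\delta}.
$$

Since $\alpha\ge\delta$, we then have

$$
\lambda_+\ge z_*\ge\beta^{-1/2}>1. \tag{6}
$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\kappa\le1$.*

*(a) For every $T\le\infty$ and every $\mu_0$, the MFE is unique. The operator $\mathbf H_T$ is $\kappa$-Lipschitz for the metric $\sup_tz_*^{-t}\|\mu_t-\mu'_t\|$.*

*(b) Let $(\pi^T_t,\mu^T_t)_t$ and $(\pi_t,\mu_t)_t$ be the MFE with horizons $T<\infty$ and $\infty$ and the same initial state-measure. Then*

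$$
\|\mu^T_t-\mu_t\|\le\frac{\bar L}{2\Lambda}\lambda_+^{-(T-t)}\qquad(0\le t\le T),
$$

$$
\max_x\|\pi^T_t(\cdot|x)-\pi_t(\cdot|x)\|\le\frac{\bar L}{2\rho}\lambda_+^{-(T-t-1)}\qquad(0\le t<T).
$$

*(c) If $\phi(1)<1$, then $\lambda_-<1$ and the stationary MFE is unique. For every $T\le\infty$,*

$$
\|\mu^T_t-\mu^*\|\le\lambda_-^t\|\mu_0-\mu^*\|+\frac{\bar L}{2\Lambda}\lambda_+^{-(T-t)},
$$

*where the last term is zero if $T=\infty$.*

Before proving the theorem, we compare it with [5].

**Corollary 1.** *Suppose that Assumption 1 holds with the standard coefficients and $\beta K_1<2$. Then $\phi<\Phi$ on $(0,1/\beta)$. In particular, (1) implies $\kappa<1$, uniqueness of the infinite-horizon MFE, and*

$$
\|\mu^T_t-\mu_t\|\le\tfrac14\lambda_+^{-(T-t)}\le\tfrac14\beta^{(T-t)/2}.
$$

*If (2) also holds, then $\lambda_+^{-1}<\beta^\epsilon$.*

*Proof.* From (4), $2\bar L\le\Lambda\le2\bar L_1$. Hence

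$$
\alpha\le\frac{3K_1}2+\frac{3K_1\bar L_1}{2\rho}<\hat K,\qquad \gamma\le\hat K-\bar K,\qquad\delta\le1 .
$$

This gives $\phi<\Phi$. The left side of (1) equals $\min\Phi$, so Theorem 1 and (6) apply. Under (1), the minimizer of $\Phi$ is a point where $\phi<1$, so it is smaller than $\lambda_+$. Condition (2) says that this minimizer exceeds $\beta^{-\epsilon}$. ∎

The stationary contraction condition used in [5, Theorems 4 and 6] is $\Phi(1)<1$. It therefore implies the hypothesis of Theorem 1(c).

**Remark 1.** Condition (2) disappears because of (6). Value errors travel backward with the factor $\beta\delta$, and the same $\delta$ is part of the forward factor $\alpha$. The best exponential weight thus exceeds one automatically.

### 3.2 One-Step Estimates and a Comparison Principle

Let $\mathcal V=\{V\in\mathbb R^X:\operatorname{sp}V\le\bar L\}$.

**Lemma 1.** *Suppose that Assumption 1 holds. Then $H_1(\cdot,\mu)$ maps $\mathcal V$ into itself. Let $V,V'\in\mathcal V$ and $\mu,\mu'\in\mathcal P(X)$, and put $d=\|\mu-\mu'\|$ and $w=\operatorname{sp}(V-V')/(2\Lambda)$. Then*

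$$
\operatorname{sp}\big(H_1(V,\mu)-H_1(V',\mu')\big)\le2\Lambda(d+\beta\delta w), \tag{7}
$$

$$
\|\pi_{V,\mu}(\cdot|x)-\pi_{V',\mu'}(\cdot|x)\|\le\frac\Lambda{2\rho}(d+\beta K_Aw), \tag{8}
$$

$$
\|H_2(V,\mu)-H_2(V',\mu')\|\le\alpha d+\beta\gamma w. \tag{9}
$$

*Proof.* See Appendix A. ∎

In particular, all value functions lie in $\mathcal V$, for finite and infinite horizons. The next lemma replaces the spectral analysis of [5] and includes the critical case $\kappa=1$.

**Lemma 2.** *Let $\kappa\le1$ and $T<\infty$. Suppose that nonnegative numbers $d_t,w_t$ satisfy*

$$
d_{t+1}\le\alpha d_t+\beta\gamma w_{t+1},\qquad w_t\le d_t+\beta\delta w_{t+1}\qquad(0\le t<T). \tag{10}
$$

*Then $d_t\le d_0\lambda_-^t+w_T\lambda_+^{t-T}$. If $d_0=0$, then also $w_t\le w_T\lambda_+^{t-T}$.*

*Proof.* Put $\omega_\pm=(1-\beta\delta\lambda_\pm)^{-1}>1$. Then

$$
1-\beta\gamma\omega_\pm=\alpha/\lambda_\pm,\qquad 1+\beta\delta\omega_\pm\lambda_\pm=\omega_\pm .
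$$

Hence the sequences $\lambda_\pm^t(1,\omega_\pm)$ satisfy (10) with equality. Subtract

$$
d_0\lambda_-^t(1,\omega_-)+w_T\lambda_+^{t-T}(\omega_+^{-1},1)
$$

from $(d_t,w_t)$ and take positive parts. The result $(\tilde d_t,\tilde w_t)$ satisfies (10), and $\tilde d_0=\tilde w_T=0$. It suffices to show that it vanishes.

The inequality $\tilde w_t\le\omega_+\tilde d_t$ holds at $t=T$. Suppose that it holds at $t+1$. The first inequality in (10) then gives $\tilde d_{t+1}\le\lambda_+\tilde d_t$. The second gives

$$
\tilde w_t\le(1+\beta\delta\omega_+\lambda_+)\tilde d_t=\omega_+\tilde d_t .
$$

By backward induction, both conclusions hold for all $t<T$. Since $\tilde d_0=0$, we get $\tilde d\equiv\tilde w\equiv0$. ∎

### 3.3 Proof of Theorem 1

Consider two flows and their value functions. Put $d_t=\|\mu_t-\mu'_t\|$ and $w_t=\operatorname{sp}(V_t-V'_t)/(2\Lambda)$. By Lemma 1, $w_t\le\bar L/\Lambda$.

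(a) Let the flows have the same horizon and initial state-measure, and suppose that $d_t\le Cz_*^t$ for all $t$. Iterating (7) gives

$$
w_t\le\sum_{t\le j<T}(\beta\delta)^{j-t}d_j\le\frac{Cz_*^t}{1-\beta\delta z_*}.
$$

By (9), the images under $\mathbf H_T$ differ at time $t$ by at most $C\phi(z_*)z_*^t=\kappa Cz_*^t$. The metric is finite for $T=\infty$ by (6).

If both flows are MFE, then (10) holds. For $T<\infty$ we have $d_0=w_T=0$, so Lemma 2 gives uniqueness. For $T=\infty$, apply Lemma 2 on $\{0,\dots,T'\}$ and let $T'\to\infty$.

(b) Here (10) holds with $d_0=0$. The finite-horizon value vanishes at time $T$, so $w_T\le\bar L/(2\Lambda)$. Lemma 2 and (8) give the two bounds.

(c) The condition $\phi(1)<1$ means $\lambda_-<1<\lambda_+$. Apply Lemma 2 to the given MFE and a stationary MFE, passing to the limit as in (a) if $T=\infty$. For two stationary MFE, the bound reads $d_0\le\lambda_-^td_0$, which forces $d_0=0$. ∎

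## 4 Optimality of the Threshold and the Rate

The lower bounds use the formulas of Subsection 3.1 with $s$ replaced by

$$
\underline s=1-\sqrt{\Big(1-\frac{L_X}{3\rho}\Big)^+}\in(0,s].
$$

We underline the resulting quantities: $\underline\delta,\underline\alpha,\underline\phi,\underline\kappa,\underline\lambda_\pm$. The constant $\gamma$ is unchanged.

**Assumption 2.** Either $\rho\le L_X/3$ or $K_X=1$.

In the first case $\underline s=s=1$, and in the second case $k=0$. So under Assumption 2 we have $\underline\delta=\delta$, and the underlined quantities below equal those of Theorem 1.

**Theorem 2.** *Fix any coefficients as in Subsection 2.1. Each statement below is realized by a game satisfying Assumption 1, with $|X|=5$, $|A|=3$ and $|c(x,a,\mu)-c(x,a',\mu)|\le L_X$. In each statement, non-stationary MFE refer to one suitably chosen initial state-measure.*

*(a) Let $\underline\kappa\le1$ and $z>\underline\lambda_+$. There are an infinite-horizon MFE $\boldsymbol\mu$ and $C>0$ such that every finite-horizon MFE satisfies*

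$$
\|\mu^T_t-\mu_t\|\ge Cz^{-(T-t)}\qquad(1\le t\le T<\infty).
$$

*(b) Let $0<\kappa'<\min\{1,\underline\kappa\}$. For all large finite $T$, there is no norm in which $\mathbf H_T$ is $\kappa'$-Lipschitz.*

*(c) Let $\underline\kappa>1$. Each of the following occurs in some game.*

- *(i) There are at least two MFE for all large $T$ and for $T=\infty$.*
- *(ii) The MFE is unique for every finite $T$, but some infinite-horizon MFE satisfies $\liminf_T\|\mu^T_1-\mu_1\|>0$.*
- *(iii) For a prescribed positive sequence $\epsilon_T\to0$, the MFE is unique for every $T\le\infty$, and $\|\mu^T_1-\mu_1\|\ge\epsilon_T$ for all large $T$.*

*(d) If $\underline\phi(1)>1$, there are at least two stationary MFE. If $\underline\phi(1)<1$ and $0<z<\underline\lambda_-$, there are an infinite-horizon MFE, a stationary MFE and $C>0$ with $\|\mu_t-\mu^*\|\ge Cz^t$ for all $t$.*

Thus, under Assumption 2, a rate valid for the whole class exists if and only if $\kappa\le1$. When it exists, the $T$-th root of the worst-case error at any fixed time $t\ge1$ tends to $1/\lambda_+$.

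In (c)(iii), compactness and uniqueness imply that the finite-horizon MFE do converge, as in [5, Theorem 7]. That qualitative statement therefore admits no rate once $\underline\kappa>1$.

For the class of [5] we can also say what happens outside Assumption 2. We display the dependence on $\rho$, in which $\kappa$ and $\underline\kappa$ are decreasing.

**Corollary 2.** *Take the standard coefficients (4).*

*(a) If $\beta K_1^2\le1/25$ or $K_1\ge2$, then for every $\rho$ either Theorem 1 or Theorem 2(c) applies, according as $\kappa\le1$ or $\kappa>1$.*

*(b) For all $\beta,K_1,L_1,\rho$, we have $\underline\kappa(\rho/2)\ge\kappa(\rho)$. Hence, whenever Theorem 1 does not apply at $\rho$, Theorem 2(c) applies at $\rho/2$.*

*Proof.* See Appendix C. ∎

For example, if $K_1\le1/5$, then for every $\beta$ the necessary and sufficient condition is

$$
\beta K_1^2\left(\sqrt{\frac{15}4+\frac{3\bar L_1}{2\rho}}+\sqrt{\frac{\bar L_1}\rho}\right)^2\le1 .
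$$

Indeed, the left side equals $\kappa$ for $\rho\le L_1/3$, and by Appendix C both are below one for $\rho\ge L_1/3$.

### 4.1 A Family of Extremal Games

One game must nearly attain all the estimates of Lemma 1 at once. We keep most of the population in a state $0$. Errors propagate through two lightly populated states $\pm1$. Two further states, $\mathsf g$ and $\mathsf b$, carry nearly the largest possible difference of values.

Let $A=\{-1,0,1\}$ and $X=A\cup\{\mathsf g,\mathsf b\}$. Put $\sigma(x)=x$ on $A$ and $\sigma(\mathsf g)=\sigma(\mathsf b)=0$. The functions

$$
m(\mu)=\tfrac12\big(\mu(1)-\mu(-1)\big),\qquad n(\mu)=\mu(\mathsf g)+\mu(\mathsf b)
$$

are $1$-Lipschitz in total variation.

The base kernel is

$$
p^0(\cdot|0,a)=K_Ae_a+(1-K_A)e_0,\qquad p^0(\cdot|x,a)=K_Xe_x+ke_a+(1-K_X-k)e_0\quad(x\ne0).
$$

The base cost is

$$
c^0(x,a)=3\rho\underline s\big(1_{\{a\ne x\}}+(1-\underline s)1_{\{x=0\}}\big)\quad(x\in A),\qquad c^0(\mathsf g,a)=0,\qquad c^0(\mathsf b,a)=L_X .
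$$

The choice of $\underline s$ gives $3\rho\underline s(2-\underline s)\le L_X$, so $0\le c^0\le L_X$.

To describe the interaction, set $\tau(0,a)=a$ and $\tau(x,a)=\sigma(x)$ for $x\ne0$. Define the signed kernel

$$
p^1(\cdot|0,0)=e_1-e_{-1},\qquad p^1(\cdot|x,a)=\tau(x,a)(e_{\mathsf g}-e_{\mathsf b})\quad\text{otherwise}.
$$

We choose small positive numbers $\varepsilon,\zeta,\xi$, in that order. Let $\theta\in\{0,\xi\}$, and let $F:\mathcal P(X)\to[0,\xi]$ be $1$-Lipschitz. With $\nu=(1-4\zeta)e_0+\zeta\sum_{x\ne0}e_x$, the game is

$$
p(\cdot|x,a,\mu)=(1-\varepsilon)p^0(\cdot|x,a)+\varepsilon\nu+K_MF(\mu)\,p^1(\cdot|x,a),
$$

$$
c(x,a,\mu)=(1-\varepsilon)\big[c^0(x,a)-L_MF(\mu)\tau(x,a)\big]+\theta\big[\sigma(x)-\beta\langle\sigma,p(\cdot|x,a,\mu)\rangle\big].
$$

The last bracket is a shaping term [12]. It does not affect infinite-horizon policies, and it acts as a terminal cost when $T<\infty$.

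We call $\{0\}$, $\{-1,1\}$ and $\{\mathsf g,\mathsf b\}$ the *blocks*, and we write $\delta_\varepsilon=(1-\varepsilon)\underline\delta$.

**Proposition 1.** *Fix $\varepsilon\in(0,1/18)$. For every sufficiently small $\zeta\le\varepsilon^2/2$ there is a regularizer $\Omega$ such that the following holds for all sufficiently small $\xi\le\varepsilon\zeta$ and all $\theta,F$ as above.*

*(a) The game satisfies Assumption 1, and $|c(x,a,\mu)-c(x,a',\mu)|\le L_X$.*

*(b) Let $T\le\infty$. In the player's problem, replace $F(\mu_t)$ by arbitrary numbers $F_t\in[0,\xi]$, and let $P_t$ be the optimally controlled kernels. Under $P_t$, the block masses evolve by one fixed $3\times3$ stochastic matrix, which does not depend on $t,T,\xi,\theta$ or $(F_t)$. For every $\mu$,*

$$
n(\mu P_t)=(1-\varepsilon)K_Xn(\mu)+2\varepsilon\zeta,\qquad 1-(\mu P_t)(0)\le(1-\varepsilon)(1-\mu(0))+2\zeta, \tag{11}
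$$

$$
m(\mu P_t)=\delta_\varepsilon m(\mu)+\mu(0)\,(B_tF_t+Dy_{t+1}). \tag{12}
$$

*Here*

$$
y_t=\sum_{j=t}^{T-1}(\beta\delta_\varepsilon)^{j-t}\Lambda_jF_j+\theta(\beta\delta_\varepsilon)^{T-t},
$$

$$
\Lambda_t=(1-\varepsilon)\Big[L_M+\beta K_ML_X\sum_{j=0}^{T-t-2}\big(\beta(1-\varepsilon)K_X\big)^j\Big],
$$

$$
B_t=(1-\zeta)K_M+\frac{(1-\varepsilon)K_A\Lambda_t}{2(1+\varepsilon)\rho},\qquad D=\frac{\beta(1-\varepsilon)^2K_A^2}{2(1+\varepsilon)\rho}.
$$

*The term containing $\theta$ is zero if $T=\infty$.*

*Proof.* See Appendix B. ∎

### 4.2 Reduction to a Scalar Recursion

Fix $\mu_0$ with $\mu_0(0)\ge1-\varepsilon$. Call a flow *admissible* if its block masses are those generated from $\mu_0$ by the matrix in Proposition 1(b). Every MFE flow is admissible, and $\mathbf H_T$ preserves admissibility. By (11), the numbers $o_t=\mu_t(0)$ satisfy $o_t\ge1-\varepsilon$.

Write $m_t=m(\mu_t)$ and $F_t=F(\mu_t)$. Every MFE satisfies

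$$
m_{t+1}=\delta_\varepsilon m_t+o_t(B_tF_t+Dy_{t+1}). \tag{13}
$$

In all our examples, $F$ depends only on $m(\mu)$ and $n(\mu)$. Since $n(\mu_t)$ is fixed by (11), equation (13) is then a closed system for $(m_t)$.

Its solutions correspond one-to-one to MFE. Indeed, a solution determines $(F_t)$, hence the kernels $P_t$, and hence a flow $\mu_{t+1}=\mu_tP_t$. By (12), this flow has $m(\mu_t)=m_t$, so it is an MFE. Conversely, an MFE is recovered from its sequence $(F_t)$ in the same way.

For $\varsigma\in(0,1)$, put $(\alpha^\circ,\delta^\circ,\gamma^\circ)=\varsigma(\underline\alpha,\underline\delta,\gamma)$, and define $\phi^\circ,\kappa^\circ,\lambda^\circ_\pm$ from this triple. Then $\kappa^\circ<\underline\kappa$, and $\kappa^\circ\to\underline\kappa$ as $\varsigma\to1$. If $\underline\kappa\le1$, then also $\lambda_\pm^\circ\to\underline\lambda_\pm$.

Given $\varsigma$, the formulas in Proposition 1 let us choose $\varepsilon$ small and $T_0\ge1$ large so that

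$$
\delta_\varepsilon\ge\delta^\circ,\qquad \delta_\varepsilon+o_tB_t\ge\alpha^\circ,\qquad o_tD\Lambda_j\ge\beta\gamma^\circ\qquad(t,j\le T-T_0). \tag{14}
$$

Define a nonnegative irreducible $N\times N$ matrix $\mathcal A_N$ by

$$
(\mathcal A_Nv)_t=\alpha^\circ v_{t-1}+\beta\gamma^\circ\sum_{j=t}^N(\beta\delta^\circ)^{j-t}v_j\qquad(1\le t\le N,\ v_0=0).
$$

Put $C_0=(1-\varepsilon)D$. Suppose that an admissible flow has $F_t\le m_t$ for all $t$. By (12) and (14),

$$
m\big((\mathbf H_T\boldsymbol\mu)_t\big)\ge(\mathcal A_NF)_t+C_0\theta(\beta\delta^\circ)^{T-t}\qquad(1\le t\le N\le T-T_0). \tag{15}
$$

The matrix $\mathcal A_N$ has the same form as the matrix of [5, Theorem 2], but here it bounds an actual game from below. We need only the following estimate.

**Lemma 3.** *The Perron root $R_N$ of $\mathcal A_N$ satisfies $R_N^N\ge\beta\gamma^\circ(\kappa^\circ)^{N-1}$. Hence $\liminf_NR_N\ge\kappa^\circ$.*

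*Proof.* Let $v>0$ be a Perron vector [11, Theorem 8.4.4]. Put

$$
w_t=\sum_{j=t}^N(\beta\delta^\circ)^{j-t}v_j,\qquad q_t=v_t/w_t .
$$

Then $q_N=1$, $R_Nq_1=\beta\gamma^\circ$, and $(1-q_{t-1})w_{t-1}=\beta\delta^\circ w_t$. For $2\le t\le N$, the eigenvalue equation gives

$$
R_Nq_t=\beta\gamma^\circ+\frac{\alpha^\circ\beta\delta^\circ q_{t-1}}{1-q_{t-1}}
=q_{t-1}\,\phi^\circ\Big(\frac{1-q_{t-1}}{\beta\delta^\circ}\Big)\ge\kappa^\circ q_{t-1}.
$$

Multiplying these inequalities proves the claim. ∎

### 4.3 Proof of Theorem 2

In parts (a)–(c) we take $\mu_0=e_0$. Then $m_0=0$, and every solution of (13) is nonnegative.

**Part (a).** Choose $\varsigma$ so that $\lambda:=\lambda^\circ_+\le z$. Since $\kappa^\circ<1$, we have $\lambda>\lambda_-^\circ$, and $\lambda>1$ as in (6). Take $\theta=\xi$ and $F=\min\{\xi,m^+\}$.

For $T=\infty$, the sequence $m\equiv0$ solves (13). Let $\boldsymbol\mu$ be the corresponding MFE.

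Now consider any MFE with finite horizon $T$, and write $m_t=m(\mu_t^T)$. Then $\|\mu_t^T-\mu_t\|\ge m_t$. By (13), $m_t\ge C_0\xi(\beta\delta^\circ)^{T-t}$ for $t\ge1$. This settles the times $t>T-T_0$.

Suppose that $N=T-T_0\ge1$, and put $Z_t=\lambda^t-(\lambda_-^\circ)^t$. Since $\phi^\circ(\lambda^\circ_\pm)=1$,

$$
Z_t=\alpha^\circ Z_{t-1}+\beta\gamma^\circ\sum_{j\ge t}(\beta\delta^\circ)^{j-t}Z_j .
$$

The same identity at time $N+1$ bounds the terms with $j>N$. As $Z_0=0$, we obtain

$$
Z_t\le(\mathcal A_NZ)_t+(\beta\delta^\circ)^{N-t}\lambda^{N+1}\qquad(1\le t\le N).
$$

Let $\vartheta=\min_{1\le t\le N}F_t/Z_t$, and let $t$ attain the minimum. If $F_t=\xi$, then $\vartheta\ge\xi\lambda^{-N-1}$. Otherwise $F_t=m_t$, and (15) gives

$$
\vartheta Z_t\ge\vartheta(\mathcal A_NZ)_t+C_0\xi(\beta\delta^\circ)^{T-t}.
$$

The last two displays imply $\vartheta\ge C_0\xi(\beta\delta^\circ)^{T_0}\lambda^{-N-1}$.

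In both cases $\vartheta\ge C\lambda^{-T}$, with $C>0$ independent of $T$. The claim follows because

$$
m_t\ge\vartheta Z_t\ge\vartheta(1-\lambda_-^\circ/\lambda)\lambda^t\qquad(1\le t\le N).
$$

**Part (b).** By Lemma 3, choose $\varsigma$ and $N$ with $R_N>\kappa'$. Take $\theta=0$, $F=\min\{\xi,m^+\}$ and $T\ge N+T_0$. Scale the Perron vector so that $\max_tv_t=\xi$.

At times $t\ge1$, the block $\{-1,1\}$ has mass at least $2\varepsilon\zeta\ge2\xi$. So there is an admissible flow with $m_t\ge\xi$ for $t\ge1$. By (12), (15) and induction, its $i$-th iterate under $\mathbf H_T$ has $m\ge0$ and

$$
m_t\ge\min\{1,R_N\}^iv_t\qquad(1\le t\le N).
$$

There is also a fixed point with $m\equiv0$. If $\mathbf H_T$ were $\kappa'$-Lipschitz in some norm, equivalence of norms would give $m_1=O((\kappa')^i)$ along the iterates. This is a contradiction.

**Part (c).** Choose $\varsigma$ and $N$ with $R_N>1$.

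*Step 1: Switching off the interaction after time $N$.* By (11), the sequence $n_t=n(\mu_t)$ is strictly increasing along admissible flows. Take $\xi\le n_{N+1}-n_N$. Let $f:[0,\infty)\to[0,\xi]$ be concave, nondecreasing and $1$-Lipschitz, with $f(0)=0$. Put

$$
F(\mu)=\min\big\{f(m(\mu)^+),\,(n_{N+1}-n(\mu))^+\big\}.
$$

This function is $1$-Lipschitz. Along an MFE, $F_t=f(m_t)$ for $t\le N$ and $F_t=0$ afterwards.

Solving (13) forward, we see that MFE correspond one-to-one to nonnegative solutions of

$$
m=\Psi_T(m):=E_Tf(m)+\theta b_T,\qquad m\in\mathbb R^{\min\{N,T\}}. \tag{16}
$$

Here $f$ acts coordinatewise. The nonnegative matrix $E_T$ and the vector $b_T$ do not depend on $f$ or $\xi$, and $b_\infty=0$. The formulas for $y_t$ and $\Lambda_t$, together with $(1-\varepsilon)K_X\le\delta_\varepsilon$, give

$$
b_T\ge C_0(\beta\delta_\varepsilon)^T\mathbf 1,\qquad E_T=E_\infty+O\big((\beta\delta_\varepsilon)^T\big). \tag{17}
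$$

Let $T\ge N+T_0$, and let $\Sigma$ be the shift $(\Sigma v)_t=v_{t-1}$. Then $E_T=(I-\delta_\varepsilon\Sigma)^{-1}\tilde E_T$, where $\tilde E_T\ge0$ and, by (14), $\delta_\varepsilon\Sigma+\tilde E_T\ge\mathcal A_N$. The first row of $\tilde E_T$ and the first column of $(I-\delta_\varepsilon\Sigma)^{-1}$ are positive, so $E_T$ is positive.

The Perron vector $v$ of $\mathcal A_N$ satisfies $\tilde E_Tv>(I-\delta_\varepsilon\Sigma)v$. Since $(I-\delta_\varepsilon\Sigma)^{-1}\ge I$ entrywise,

$$
E_Tv>v\qquad(N+T_0\le T\le\infty). \tag{18}
$$

*Step 2: Solutions of (16).* The map $\Psi_T$ is bounded, continuous and order preserving. If $0\le m\le\Psi_T(m)$, iteration from $m$ therefore converges to a solution that dominates $m$.

If $\theta>0$ and $T<\infty$, the solution is unique. To see this, note that any two solutions $m,m'$ are positive. Suppose that $\vartheta=\min_tm_t/m'_t<1$. Concavity gives

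$$
m\ge\Psi_T(\vartheta m')\ge\vartheta m'+(1-\vartheta)\theta b_T>\vartheta m'
$$

in every coordinate, a contradiction. Hence $m\ge m'$, and equality follows by symmetry.

*Step 3: Statements (i) and (ii).* Take $f(x)=\min\{\xi,x\}$, and scale $v$ so that $v\le\xi\mathbf 1$. By (18) and Step 2, there is a solution $m\ge v$ for all $N+T_0\le T\le\infty$.

For $\theta=0$, zero is a second solution, which proves (i). For $\theta=\xi$, the finite-horizon solution is unique, while zero still solves (16) for $T=\infty$. This proves (ii).

*Step 4: Statement (iii).* Take $\theta=\xi$. By (18), the Perron root $R$ of $E_\infty$ exceeds one. Let $\bar v$ be its Perron vector with $\max_t\bar v_t=1$. Define

$$
x_T=\frac{\sup_{j\ge T}\epsilon_j}{\bar v_1},\qquad g(x)=\sum_{j\ge1}\Big(\frac{\beta\delta_\varepsilon}2\Big)^j(x-x_j)^+,\qquad f(x)=\min\Big\{\xi,\frac{x-g(x)}R\Big\}.
$$

The function $g$ is convex, vanishes at zero and has slopes in $[0,1]$. So $f$ meets the requirements of Step 1. Since $x_T\downarrow0$, we also have $g>0$ on $(0,\infty)$ and $g(x_T)\le x_T(\beta\delta_\varepsilon)^T$.

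Let $l>0$ be a left Perron vector of $E_\infty$. Any solution of (16) for $T=\infty$ satisfies

$$
\langle l,m\rangle=R\langle l,f(m)\rangle\le\langle l,m\rangle-\langle l,g(m)\rangle .
$$

Hence $m=0$, and the infinite-horizon MFE is unique.

For large finite $T$ we have $x_T\le\xi$. By concavity,

$$
f(x_T\bar v)\ge f(x_T)\bar v\ge R^{-1}x_T\big(1-(\beta\delta_\varepsilon)^T\big)\bar v .
$$

Together with (17), this gives a constant $C$ independent of $T$ such that

$$
\Psi_T(x_T\bar v)\ge x_T\bar v+(C_0\xi-Cx_T)(\beta\delta_\varepsilon)^T\mathbf 1 .
$$

The right side is at least $x_T\bar v$ for large $T$. By Step 2, the unique solution then has $m_1\ge x_T\bar v_1\ge\epsilon_T$.

**Part (d).** Take $T=\infty$, $\theta=0$ and $F=\min\{\xi,m^+\}$. Every block leads to $\{0\}$ with positive probability, so the block matrix has a unique invariant law. By (11), this law gives the state $0$ a mass $o\ge1-\varepsilon$.

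With these block masses, (13) has constant coefficients. They correspond to the triple

$$
\big(\delta_\varepsilon+oB_0,\ \delta_\varepsilon,\ oD\Lambda_0/\beta\big),
$$

which tends to $(\underline\alpha,\underline\delta,\gamma)$ as $\varepsilon\to0$. Let $\phi_\varepsilon$ be the associated function.

For a constant sequence $F_t\equiv\bar F$, the optimal kernel does not depend on time. By (12), its invariant law satisfies

$$
m=\frac{\phi_\varepsilon(1)-\delta_\varepsilon}{1-\delta_\varepsilon}\,\bar F .
$$

So $\bar F=0$ always gives a stationary MFE with $m=0$. If $\underline\phi(1)>1$ and $\varepsilon$ is small, then $\bar F=\xi$ gives $m>\xi$, and hence a second stationary MFE.

If $\underline\phi(1)<1$, choose $\varepsilon$ so that the smaller root $\lambda$ of $\phi_\varepsilon=1$ lies in $(z,1)$. Start from the invariant block masses with $m_0=\xi$, which is possible because $\xi\le\varepsilon\zeta$. Then $m_t=\xi\lambda^t$ solves (13), and $\|\mu_t-\mu^*\|\ge\xi z^t$. ∎

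## 5 Conclusion

For finite regularized MFGs with Lipschitz data, the condition $\kappa\le1$ gives uniqueness at every horizon and exponential approximation of the infinite-horizon MFE. Under Assumption 2, this condition is necessary for any rate to hold over the class, and the exponent $\lambda_+$ is optimal.

Outside Assumption 2, our upper and lower bounds differ through $s$ and $\underline s$. For the standard coefficients, this leaves at most a factor of two in the critical regularization. We have not closed that gap, nor determined the threshold for a fixed regularizer such as the entropy.

## Appendix A. Proof of Lemma 1

Strong convexity gives

$$
\langle h,u\rangle+\Omega(u)\ge S(h)+\tfrac\rho2\|u-\pi(h)\|_1^2 .
$$

Add this inequality for the pairs $(h,\pi(h'))$ and $(h',\pi(h))$. The result is

$$
4\rho\|\pi(h)-\pi(h')\|^2\le\langle h-h',\pi(h')-\pi(h)\rangle,
$$

and therefore

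$$
\|\pi(h)-\pi(h')\|\le\frac{\operatorname{sp}(h-h')}{4\rho}. \tag{19}
$$

We also have $\langle h-h',\pi(h)\rangle\le S(h)-S(h')\le\langle h-h',\pi(h')\rangle$. So $S$ is $1$-Lipschitz for the maximum norm, and it is continuously differentiable with gradient $\pi$.

Let $V\in\mathcal V$. Then

$$
|h_{V,\mu}(x,a)-h_{V,\mu}(x',a)|\le L_X+\beta K_X\bar L=\bar L .
$$

Hence $H_1(V,\mu)\in\mathcal V$. By (19), the policies at $x$ and $x'$ are within $s$ of each other.

Couple the two actions so that they differ with probability at most $s$. The transition laws differ by at most $K_X$ when the actions agree. Otherwise they differ by at most $\min\{1,K_X+K_A\}=K_X+k$. Thus

$$
\|P_{V,\mu}(\cdot|x)-P_{V,\mu}(\cdot|x')\|\le\delta. \tag{20}
$$

The segment $V^\vartheta=V'+\vartheta(V-V')$ stays in $\mathcal V$, and

$$
H_1(V,\mu)(x)-H_1(V',\mu)(x)=\beta\int_0^1\langle V-V',P_{V^\vartheta,\mu}(\cdot|x)\rangle\,d\vartheta .
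$$

By (20), the span of this function is at most $\beta\delta\operatorname{sp}(V-V')$. Moreover, $|h_{V',\mu}-h_{V',\mu'}|\le\Lambda d$ pointwise, so changing the measure adds at most $2\Lambda d$ to the span. This proves (7).

For fixed $x$, the span in $a$ of $h_{V,\mu}(x,a)-h_{V',\mu'}(x,a)$ is at most $2\Lambda d+\beta K_A\operatorname{sp}(V-V')$. With (19), this proves (8).

Finally, (20) and (8) give

$$
\begin{aligned}
\|H_2(V,\mu)-H_2(V',\mu')\|
&\le\|(\mu-\mu')P_{V,\mu}\|+\max_x\|P_{V,\mu}(\cdot|x)-P_{V',\mu'}(\cdot|x)\|\\
&\le\delta d+K_Md+\frac{K_A\Lambda}{2\rho}(d+\beta K_Aw).
\end{aligned}
$$

This is (9). ∎

## Appendix B. Proof of Proposition 1

Constants in $O(\cdot)$ may depend on $\varepsilon$ and on the coefficients of Assumption 1. They do not depend on $\zeta,\xi,t,T$ or $(F_t)$. We take $\zeta<\underline s/2$.

*Step 1: Lipschitz bounds.* For fixed $a$, every $p^0(\cdot|x,a)$ dominates the measure $ke_a+(1-K_X-k)e_0$, whose mass is $1-K_X$. So $p^0$ varies by at most $K_X$ in $x$. It varies by at most $K_A$ in $a$.

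If $K_M\xi\le\varepsilon\zeta$, then $p$ is a probability kernel. Since $\|p^1\|\le1$, its coefficients in $x$, $a$ and $\mu$ are at most

$$
(1-\varepsilon)K_X+2K_M\xi,\qquad(1-\varepsilon)K_A+2K_M\xi,\qquad K_M .
$$

For fixed $\mu$, the span of $c$ over $X\times A$ is at most $(1-\varepsilon)L_X+O(\xi)$. Its coefficient in $\mu$ is at most $(1-\varepsilon)L_M+2K_M\xi$. All the required bounds on $c$ and $p$ therefore hold for small $\xi$.

The bounds in $x$ and $a$ also hold with arbitrary $F_t\in[0,\xi]$. As in Appendix A, they give $\operatorname{sp}V_t\le\bar L$. Hence the functions $h(x,\cdot)$ in the Bellman equation have span at most $L_X+\bar L$, whatever the regularizer.

*Step 2: The regularizer.* For $u\in\mathcal P(A)$, write $r=u(1)+u(-1)$ and $\eta=u(1)-u(-1)$, so that $|\eta|\le r$. Let

$$
U_\zeta=\{u:\zeta\le r\le\underline s\},\qquad U_0=\{u:r\le\underline s\}.
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

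$$
\Omega_0(u)=\frac{4\rho}3\|u-(1-\underline s)e_0\|_2^2+\frac{\rho\underline s}6\|u-(1-\underline s)e_0\|_\infty,
$$

$$
\Omega_1(u)=\rho M\zeta\sqrt{\zeta^2+r^2}-\frac\rho2\Big(\frac13-\varepsilon\Big)\chi(r/\zeta)\,\eta^2,
$$

$$
\Omega=\Omega_0+\Omega_1+M'\operatorname{dist}(\cdot,U_\zeta).
$$

The maximum norm term and the distance term are convex. It is therefore enough to check strong convexity of the quadratic term plus $\Omega_1$.

A tangent direction with coordinates $(\dot r,\dot\eta)$ has $\ell_1$-norm $|\dot r|+\max\{|\dot r|,|\dot\eta|\}$. Divide the second derivative in this direction by $\rho$. Where $r\ge2\zeta$, the result is at least

$$
4\dot r^2+\tfrac43\dot\eta^2\ge\max\{4\dot r^2,(|\dot r|+|\dot\eta|)^2\},
$$

as required. Where $r\le2\zeta$, we have $|\eta|/\zeta\le2$. The result is then at least

$$
(M/12-C)\dot r^2-C|\dot r\dot\eta|+(1+\varepsilon)\dot\eta^2,
$$

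with $C$ depending only on $\chi$. For $M=M(\varepsilon)$ large, this is at least $(2|\dot r|+|\dot\eta|)^2$. So $\Omega$ is $\rho$-strongly convex, and (a) is proved.

With this $M$, both $\Omega_1$ and its gradient are $O(\zeta)$ on $\mathcal P(A)$. On the edge $r=\zeta$,

$$
\Omega=\text{const}+\tfrac12(1+\varepsilon)\rho\,\eta^2. \tag{21}
$$

Choose $M'$ larger than the Lipschitz coefficient of $\langle h,\cdot\rangle+\Omega_0+\Omega_1$ for every $h$ with $\operatorname{sp}h\le L_X+\bar L$. Moving a point outside $U_\zeta$ to its nearest point in $U_\zeta$ then lowers the objective. By Step 1, all optimal mixed actions lie in $U_\zeta$.

*Step 3: The optimal policies.* Put $W_t=V_t-\theta\sigma$. Substitution in the Bellman equation shows that $W_t$ is the value of the problem without the shaping term, with terminal cost $-\theta\sigma$ if $T<\infty$. The optimal policies are unchanged.

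Consider first the limit problem with controls in $U_0$, kernel $(1-\varepsilon)p^0+\varepsilon e_0$, zero terminal cost, and stage cost

$$
J_x(u)=(1-\varepsilon)\langle c^0(x,\cdot),u\rangle+\Omega_0(u).
$$

The triangle $U_0$ has the vertices $u^x=(1-\underline s)e_0+\underline se_x$, $x\in A$. Let $u^{\mathsf g}=u^{\mathsf b}$ be its barycenter. Writing $u=(1-\underline s)e_0+\underline su'$ with $u'\in\mathcal P(A)$, we have for $x\in A$

$$
J_x(u)=\text{const}+\rho\underline s^2\Big[-3(1-\varepsilon)u'(x)+\tfrac43\|u'\|_2^2+\tfrac16\|u'\|_\infty\Big].
$$

The bracket is convex and is differentiable at $u'=e_x$. Its derivative there toward either other vertex is $\frac16-3\varepsilon>0$.

For $x\in\{\mathsf g,\mathsf b\}$, the linear term is absent. Both remaining terms are minimal at the barycenter, and the maximum norm grows at least linearly away from it. So there is $C_1>0$ with

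$$
J_x(u)\ge J_x(u^x)+C_1\|u-u^x\|\qquad(x\in X,\ u\in U_0). \tag{22}
$$

The number $J_x(u^x)$ is the same for the three states $x\in A$, and the limit kernel does not leave $A$. Hence the limit value functions are constant on $A$.

The actual problem differs from the limit problem by $O(\zeta)$ in its costs, its kernel and its control set. Both Bellman operators are $\beta$-contractions. So $W_t$ is within $O(\zeta)$ of a constant on $A$, uniformly in $t$ and $T$.

The part of $p^0$ that depends on the action is supported on $A$. Thus the function minimized at state $x$ is $J_x$ plus a function with Lipschitz coefficient $O(\zeta)$. For small $\zeta$, (22) shows that its minimizer over $U_0$ is still $u^x$.

For $x\ne0$ we have $u^x\in U_\zeta$, so the optimal mixed action is exactly $u^x$. For $x=0$, the objective is strictly convex with its minimum at $e_0$. It decreases strictly along segments toward $e_0$, so its minimizer over $U_\zeta$ has $r=\zeta$. Let $\eta_t$ be the other coordinate of this minimizer.

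*Step 4: The recursions.* The optimally controlled kernels are

$$
P_t(\cdot|x)=(1-\varepsilon)\big[\underline\delta e_x+(1-\underline\delta)e_0\big]+\varepsilon\nu+xK_MF_t(e_{\mathsf g}-e_{\mathsf b})\qquad(x=\pm1),
$$

$$
P_t(\cdot|x)=(1-\varepsilon)\big[K_Xe_x+ku^{\mathsf g}+(1-K_X-k)e_0\big]+\varepsilon\nu\qquad(x=\mathsf g,\mathsf b),
$$

$$
\begin{aligned}
P_t(\cdot|0)={}&(1-\varepsilon)\big[K_A\pi_t(\cdot|0)+(1-K_A)e_0\big]+\varepsilon\nu\\
&+K_MF_t\big[(1-\zeta)(e_1-e_{-1})+\eta_t(e_{\mathsf g}-e_{\mathsf b})\big].
\end{aligned}
$$

Summing over blocks gives the fixed block matrix and (11). These formulas also give

$$
m(\mu P_t)=\delta_\varepsilon m(\mu)+\mu(0)\Big[(1-\zeta)K_MF_t+\tfrac12(1-\varepsilon)K_A\eta_t\Big]. \tag{23}
$$

Put $G_t=W_t(\mathsf b)-W_t(\mathsf g)$ and $y_t=\frac12(W_t(-1)-W_t(1))$. The regularizer is even in $\eta$, so $\Omega(u^1)=\Omega(u^{-1})$. Subtracting Bellman equations yields

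$$
G_t=(1-\varepsilon)(L_X+\beta K_XG_{t+1}),
$$

$$
y_t=\big[(1-\varepsilon)L_M+\beta K_MG_{t+1}\big]F_t+\beta\delta_\varepsilon y_{t+1}.
$$

If $T<\infty$, then $G_T=0$ and $y_T=\theta$. If $T=\infty$, both sequences are bounded. In either case the bracket equals $\Lambda_t$, and $y_t$ has the stated form. In particular, $0\le y_t=O(\xi)$.

At the state $0$, the value of $h$ at the action $-1$ exceeds its value at the action $1$ by

$$
2\big[\Lambda_tF_t+\beta(1-\varepsilon)K_Ay_{t+1}\big].
$$

By (21), the minimizer on the edge $r=\zeta$ is therefore

$$
\eta_t=\frac{\Lambda_tF_t+\beta(1-\varepsilon)K_Ay_{t+1}}{(1+\varepsilon)\rho},
$$

provided this number lies in $[-\zeta,\zeta]$. It is $O(\xi)$, so it does for small $\xi$. Substituting in (23) gives (12). ∎

## Appendix C. Proof of Corollary 2

If $K_1\ge2$, then $K_X=1$ and $\underline\kappa=\kappa$, which proves both claims. So let $K:=K_1<2$. Then $\Lambda=2\bar L$. Put $\ell=\bar L/\rho$, so that $\gamma=K_A^2\ell$.

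(a) For $\rho\le L_1/3$ we have $\underline\kappa=\kappa$. Suppose instead that $\rho\ge L_1/3$ and $\beta K^2\le1/25$. Then $\beta K/2\le1/10$, so $\ell\le10/3$. Using $\delta\le3K/2$ and $K_A\le K$,

$$
\kappa\le\beta K^2\Big(\sqrt{\tfrac{15}4+\tfrac32\ell}+\sqrt\ell\Big)^2\le\frac1{25}\Big(\sqrt{\tfrac{35}4}+\sqrt{\tfrac{10}3}\Big)^2<1 .
$$

Thus $\kappa>1$ implies $\underline\kappa>1$.

(b) Expanding (5) gives $\alpha\delta=\frac34K^2+Y_0+Y_1$, where

$$
Y_0=\tfrac12KK_A\ell,\qquad Y_1=ks(2K+ks+K_A\ell)\le k\ell\,(K+k/2+K_A).
$$

The inequality uses $s\le\min\{1,\ell/2\}$. Let $Y_0',Y_1',\gamma'$ be the corresponding quantities for $\underline\kappa(\rho/2)$. Then $Y_0'=2Y_0$ and $\gamma'=2\gamma$.

If $K\le1$, then $Y_0=\gamma/2$ and $Y_1\le5Y_0$. Also $\bar L\le2L_1$, so

$$
\underline s(\rho/2)\ge\min\{1,L_1/(3\rho)\}\ge s/3 .
$$

Since $K_A\ell\ge ks$, it follows that $Y_1'\ge\frac13ks(2K+2K_A\ell)\ge Y_1/3$.

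If $1<K<2$, then $K_A=1$, $k=1-K/2\le\frac12$ and $kK\le\frac12$. Hence $\gamma/2\le Y_0\le\gamma$ and $Y_1\le\frac98\gamma\le\frac94Y_0$.

In both cases,

$$
Y_0+Y_1\le3\gamma,\qquad Y_0'+Y_1'\ge\tfrac{11}{18}(Y_0+Y_1).
$$

So, in passing from $\kappa(\rho)$ to $\underline\kappa(\rho/2)$, the term $\sqrt{\alpha\delta}$ decreases by at most

$$
\Big(1-\sqrt{11/18}\Big)\sqrt{3\gamma}<0.38\sqrt\gamma .
$$

The term $\sqrt\gamma$ increases by $(\sqrt2-1)\sqrt\gamma>0.41\sqrt\gamma$. Therefore $\underline\kappa(\rho/2)\ge\kappa(\rho)$. ∎
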